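# Synchronization below the Spectral Threshold: The Cost of Recovery over Large Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Group synchronization asks for $n$ unknown group elements, given unreliable measurements of their ratios. In the uniform corruption model, each element takes part in about $d$ measurements, and each measurement is clean with probability $q$ and uniformly random otherwise. Spectral methods need $dq^2>1$. We determine the cost of recovery below this threshold when the group is large. Let $L$ be the number of group elements that a clean measurement can tell apart, with $1/q\le L^{1-\Omega(1)}$, and define $\tau$ by $dq^{1+\tau}=1$. An algorithm based on cycle consistency succeeds in time $\mathrm{poly}(n)\exp(n/L^{\tau-o(1)})$, while every estimator of coordinate degree at most $n/L^{\tau+o(1)}$ fails. Both bounds hold for all finite groups and compact connected Lie groups, from bounded-degree graphs to complete graphs. For rotations with exact inliers, we obtain polynomial-time exact recovery when $d\ge\max\{(1+\varepsilon)q^{-1}\log n,\ q^{-1-\varepsilon}\}$. This lowers the exponent of $1/q$ in the best previous cycle-based guarantee from $7/3$ to $1+\varepsilon$, and no exponent below $1$ is possible.

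## 1 INTRODUCTION

Many learning problems supply maps between pairs of objects and ask for one consistent description of all the objects. Examples are relative rotations between cameras, keypoint matchings between images, and phase offsets between signals. When the maps belong to a group, the problem is called group synchronization: we estimate $x_1,\dots,x_n$ from measurements of $x_ux_v^{-1}$.

The standard probabilistic model for outliers is the uniform corruption model, also called the truth-or-Haar model (Singer, 2011). Measurements lie on a random graph of average degree $d$. A fraction $q$ of them are clean, and the others are uniformly random. The clean measurements form a giant component once $dq>1$, but spectral methods need $dq^2>1$. For a fixed finite group, the spectral threshold is believed to be the limit of efficient algorithms.

The groups in applications, however, are large or continuous. In such a group, a cycle that contains a corrupted measurement rarely composes to the identity, so a consistent cycle is strong evidence. It has not been known how much this evidence is worth computationally, and existing guarantees for cycle-based methods do not even reach the spectral threshold. We address two questions:

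- *How much computation does recovery need below the spectral threshold, and how does this depend on the size of the group?*
- *How many measurements does a polynomial-time algorithm need to recover rotations exactly?*

### 1.1 OUR CONTRIBUTIONS

Let $L$ be the order of the group, or its effective order at the noise level of the clean measurements. Define $\tau$ by $dq^{1+\tau}=1$, so that the region between the two thresholds is $0<\tau<1$. Our results show that the cost of recovery in this region is governed by $n/L^\tau$.

**An algorithm.** We guess the values of about $n/L^{\tau-\varepsilon}$ vertices and extend the guess through trees whose branches must agree (Theorem 1). The running time is polynomial when $L^\tau\ge n^{1+\varepsilon}$.

**A matching lower bound.** Estimators of coordinate degree up to $n/L^{\tau+\varepsilon}$ have vanishing correlation with the truth (Theorem 2). This matches the algorithm under the usual correspondence between degree $D$ and time $\exp(\tilde\Theta(D))$. For $L=n^\chi$, the spectral threshold can be crossed in polynomial time when $\chi>1$, and the new threshold is $dq^{1+1/\chi}=1$. For $\chi<1$, low-degree estimators cannot cross it. Like all low-degree bounds, Theorem 2 concerns a class of estimators and is only evidence about general algorithms.

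**Exact recovery.** For rotations with exact inliers, we reach the information-theoretic threshold $dq=\log n$ in polynomial time whenever $q\ge1/\mathrm{polylog}(n)$. For smaller $q$, we come within a factor $q^{-\varepsilon}$ of it (Theorem 3).

### 1.2 RELATED WORK

Singer (2011) analyzed the spectral method. Perry et al. (2016) showed that exhaustive search beats it for finite groups of large enough order. Kunisky (2025) proved low coordinate degree lower bounds for detection over a fixed finite group. Kireeva et al. (2024) and Li (2026) studied the Gaussian multi-frequency model and raised the analogous question about many frequencies. That model has no clean measurements, and we do not treat it.

Cycle consistency was used to reject outliers by Zach et al. (2010), and Lerman and Shi (2022) gave recovery guarantees for it. Write $p=d/n$. For exact recovery over $SO(3)$, Liu et al. (2023) need $n/\log n\gtrsim p^{-2}q^{-7}$. Li, Shi and Lerman (2024) use long cycles to approach $p^{-1}q^{-7/3}$, and compare this with a benchmark of $p^{-1}q^{-2}$ drawn from Chen et al. (2016). Theorem 3 goes below that benchmark.

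The closest phenomenon was found by Chin et al. (2025): block models with more than $\sqrt n$ communities allow efficient recovery below the Kesten–Stigum bound. Carpentier et al. (2025) supplied lower bounds and motif-counting algorithms that support their proposed threshold. A synchronization instance lifts to a graph on $nL$ vertices with $L$ communities, and our threshold $dq^{1+1/\chi}=1$ agrees with theirs under this lift. The lifted edges are strongly dependent, so their theorems do not transfer. Our bounds lose no logarithmic factor in the threshold, and they also give the exponent of the cost in the hard phase.

Our trees are built from the caterpillars of Bhaskara et al. (2010). Enumerating small sets to trade time for signal is familiar from sparse PCA (Holtzman et al., 2020; Ding et al., 2024). The lower bound uses the estimation framework of Schramm and Wein (2022) and the dual certificate viewpoint of Sohn and Wein (2025). Our certificate is new. It resamples vertices from a local posterior, which produces a fractional moment, and it does so in generations, which produces the sharp degree.

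## 2 PRELIMINARIES

Let $G$ be a compact group with Haar probability measure $U$ and a bi-invariant metric $\mathrm{dist}$. Let $B_\sigma$ be the closed ball of radius $\sigma$ around the identity, and put $L=1/U(B_\sigma)$. We treat two families together:

- $G$ is any finite group with the discrete metric, $\sigma=0$ and $L=|G|$. The group may depend on $n$.
- $G$ is a fixed compact connected Lie group of dimension $m\ge1$ with a Riemannian metric, $\sigma>0$ is at most its diameter, and $L\asymp\sigma^{-m}$.

Taking $m=0$ for finite groups, we have in both cases
$$U(B_{u\sigma})\le Cu^m/L\qquad(u\ge1).\tag{1}$$
There is also a net $\mathcal N$ of $O(L)$ points that comes within $2\sigma$ of every element. It is the group itself, or the image of a grid under the exponential map. Group operations, sampling and distance comparisons have unit cost.

**The model.** The elements $x_1,\dots,x_n$ are independent with law $U$. Each pair $u<v$ is independently in one of three states:

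- *unmeasured*, with probability $1-p$, in which case $Y_{uv}=*$;
- *clean*, with probability $pq$, in which case $Y_{uv}=x_u\xi_{uv}x_v^{-1}$ with $\xi_{uv}$ uniform on $B_\sigma$;
- *corrupted*, with probability $p(1-q)$, in which case $Y_{uv}\sim U$.

We set $Y_{vu}=Y_{uv}^{-1}$. The parameters are known and may depend on $n$. Constants may depend on $\varepsilon$ and on the fixed Lie group.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $d=np$ | average number of measurements per vertex |
| $k=dq$ | average number of clean measurements per vertex |
| $L$ | effective order of the group |
| $\tau=\log k/\log(1/q)$ | solution of $dq^{1+\tau}=1$ |
| $\mathcal E$ | set of all pairs of vertices |
| $\partial A$ | pairs with at least one endpoint in $A$ |

For $z\in G^n$, let $\mathrm{Acc}_a(z)$ be the set of pairs with $\mathrm{dist}(z_uz_v^{-1},x_ux_v^{-1})\le a$. An estimator $z$ achieves *weak recovery* if $\mathbb E|\mathrm{Acc}_a(z)|\ge c\binom n2$ for a constant $c>0$ and some $a=O(\sigma\log L)$. For a finite group, this means that a constant fraction of the ratios are exactly right.

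A function $F(Y)$ has *degree* at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ of the $Y_{uv}$. This is coordinate degree. The class contains all degree-$D$ polynomials in any features of the individual measurements. Define
$$\mathrm{Corr}_D=\sup\ \mathbb E[F(Y)\,\theta(x_1,x_2)],$$
where $F$ has degree at most $D$, $\mathbb EF^2=\mathbb E\theta^2=1$ and $\mathbb E\theta=0$.

## 3 THEORETICAL STUDY OF CONSISTENT VOTING

Suppose that the values of some seed vertices are known. Each path from a vertex $v$ to a seed then casts a vote for $x_v$. Two such paths close a cycle through the seeds, and their votes agree when this cycle is consistent. We use a tree of paths that is sparse enough to occur among the clean measurements and has enough leaves to make false agreement rare.

**Assumption 1.** For a fixed $\varepsilon\in(0,1/2)$ and some $t=t_n\in[\varepsilon,1]$,
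$$L\to\infty,\qquad L\le n^{1/\varepsilon},\qquad qL\ge L^\varepsilon,\qquad k\ge1+\varepsilon,\qquad dq^{1+t}\ge1.$$

Set
$$\beta_0=\min\Big\{1-\varepsilon,\frac{\log k}{t\log L}\Big\},\qquad r=\lceil12/\varepsilon\rceil,\qquad \ell=\Big\lfloor\frac{(1-\varepsilon/4)r}{\beta_0}\Big\rfloor,$$
$$\beta=r/\ell,\qquad N=L^{t(1-\varepsilon/2)},\qquad s=\lceil n/N\rceil,\qquad R=(\ell+2)\sigma .$$
Assumption 1 gives $q^{-1/\beta_0}\le L$ and $L^{t\beta_0}\le k$. The choice of $r$ gives $1-\varepsilon/3\le\beta_0/\beta\le1-\varepsilon/4$. Hence
$$\beta\le1,\qquad q^{-1/\beta}\le L^{1-\varepsilon/4},\qquad N^\beta\le k^{1-\varepsilon/6}.\tag{2}$$
We also have $\ell=O(\log L)$ and $d^\ell=n^{O(1)}$. For the last bound, either $\ell=O(1)$, or $d^{1/\beta_0}=(k/q)^{1/\beta_0}\le L^2$.

**The tree $W$.** The tree has a root and $r$ identical arms. An arm is built in steps $i=1,\dots,\ell$, starting with the root as the current vertex.

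- If $\lfloor\beta i\rfloor>\lfloor\beta(i-1)\rfloor$, attach a leaf, called a *terminal*, to the current vertex.
- Otherwise attach a *spine vertex* and make it current.

Each arm has $r$ terminals, and its last step creates one.

Fix disjoint sets of $s$ vertices, one for each of the $r^2$ terminals, and call their union $S$. A *copy* at $v\notin S$ is an injection of $W$ into $[n]$ that sends the root to $v$, each terminal into its own set, and the spine vertices outside $S$.

Given a guess $g\in\mathcal N^S$ and a copy whose edges are all measured, the root-to-terminal path $u_0,\dots,u_i$ casts the *vote*
$$Y_{u_0u_1}\cdots Y_{u_{i-1}u_i}\,g_{u_i}.$$
The copy is *consistent* if any two of its votes are within $2R$.

> **Algorithm 1: Consistent voting**
>
> 1. Put each pair in a test set $T$ independently with probability $\zeta=1-(1+\varepsilon)^{-\varepsilon/2}$. Treat these pairs as unmeasured in Step 2, and choose the parameters above for the remaining sample.
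> 2. For each $g\in\mathcal N^S$ and $v\notin S$, pick a consistent copy at $v$ uniformly at random. Let $z^g_v$ be the net point nearest to its first vote. Fill undefined entries of $z^g$ with any net point.
> 3. Return the candidate $z=z^g$ with the most measured test pairs satisfying $\mathrm{dist}(Y_{uv},z_uz_v^{-1})\le9R$.

The next three lemmas concern any sample that satisfies Assumption 1. For a nonempty connected set $X$ of non-terminal vertices of $W$, let $e(X)$ count the edges with an endpoint in $X$. Let $b(X)$ count those with exactly one endpoint in $X$.

**Lemma 1.** *(a) A subtree with $e\ge1$ edges and $h$ terminals has $h\le\beta e+1$. If it contains the root, then $h\le\beta e$.*

*(b) If $X$ omits the root, then $b(X)-1\ge\max\{1,\beta e(X)\}$. If $X$ contains the root, then $b(X)\ge\max\{r,\beta e(X)\}$.*

*Proof.* An interval of $i$ steps creates between $\beta i-1$ and $\beta i+1$ terminals. An initial interval creates $\lfloor\beta i\rfloor$, and a final interval creates at least $\beta i$.

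For (a), add all terminals adjacent to the subtree. This does not decrease $h-\beta e$, since $\beta\le1$. The result is an interval of one arm or, if the root is present, an initial interval of each arm.

For (b), suppose first that $X$ omits the root. The edges touching $X$ form an interval of one arm. The edges leaving $X$ are the terminal edges of this interval and two spine edges, or one spine edge if the interval is final. This gives the first bound. If $X$ contains the root, each arm contributes an initial interval of some length $i$. Of its edges, $\lfloor\beta i\rfloor+1$ leave $X$ if $i<\ell$, and $r=\beta\ell$ leave $X$ if $i=\ell$. ∎

**Lemma 2.** *Let $M$ count the copies at $v$ whose edges are all clean, and let $\mu=\mathbb EM$. Then*
$$\mathbb EM^2\le(1+o(1))\exp\big(O(k^{-\varepsilon/6})\big)\,\mu^2.$$

*Proof.* Fix a copy $\phi$ and draw a uniform copy $\phi'$. Each pair is clean with probability $k/n$, so
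$$\frac{\mathbb EM^2}{\mu^2}\le\sum_{J\subseteq E(W)}(n/k)^{|J|}\Pr\big(\phi'(J)\subseteq\phi(E(W))\big).$$
The event says that $\phi'=\phi\circ\iota$ on the vertices of $J$, for some embedding $\iota$ of $J$ into $W$ that fixes the root and the terminals. If $J$ has $i$ spine vertices and $h$ terminals, a given $\iota$ occurs with probability at most $(1+o(1))n^{-i}s^{-h}$. The error is uniform because $\ell(s+\ell)/n\to0$.

The weight $(n/k)^{|J|}n^{-i}s^{-h}$ factors over the components of $J$. Consider a component with $e$ edges and $h$ terminals. We use $n/s\le N$, Lemma 1(a) and (2).

**Case 1.** It contains the root. Its weight is $k^{-e}(n/s)^h\le k^{-\varepsilon e/6}$.

**Case 2.** It contains a terminal but not the root. Its weight is $k^{-e}(n/s)^{h-1}/s\le k^{-\varepsilon e/6}$.

**Case 3.** It contains neither. Its weight is $k^{-e}/n$.

A subtree containing a given vertex is determined by how far it follows each of the paths from that vertex to the $r^2$ leaves. An embedding with a given image of that vertex sends each of these paths along a path to some leaf. So there are at most $(r^2(e+1))^{r^2}$ choices of a subtree and an embedding. The vertex and its image have at most $r^2+1$ choices in Cases 1 and 2, and $O(\ell^2)=o(n)$ choices in Case 3.

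The total weight of single components is therefore
$$O\Big(\sum_{e\ge1}(e+1)^{r^2}k^{-\varepsilon e/6}\Big)=O(k^{-\varepsilon/6}).$$
The sum over collections of components is at most the exponential of this. ∎

Condition on $x$, and let $g$ be a guess within $2\sigma$ of $x$ on $S$. A clean path then votes within $R$ of $x_v$, so clean copies are consistent. Call a consistent copy *misleading* if none of its root-to-terminal paths is clean. All votes of any other consistent copy are within $3R$ of $x_v$.

**Lemma 3.** *For this guess, the expected number of misleading copies at $v$ is $o(\mu)$.*

*Proof.* Put $\delta=U(B_{2R})$ and $\omega=q^{-1/\beta}\delta$. By (1) and (2), for large $n$ we have $\delta\ge1/L$ and $\delta/q\le\omega\le L^{-\varepsilon/5}$.

Suppose that the corrupted edges of a measured copy form the set $J$. Let $c(J)$ count the components of $W-J$ that contain a terminal. Pick one terminal from each, and order these components by the depth of their highest vertex. Every component after the first has a corrupted edge just above it, and this edge affects none of the earlier chosen votes. The component's vote is thus uniform given the earlier ones. So the copy is consistent with probability at most $\delta^{c(J)-1}$.

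Let $X$ be the set of vertices whose component in $W-J$ has no terminal. A misleading copy has its root in $X$. The expected number of misleading copies, divided by $\mu$, is therefore at most
$$\sum_{J:\ \mathrm{root}\in X}\Big(\frac{1-q}{q}\Big)^{|J|}\delta^{c(J)-1}.\tag{3}$$

Let $X_0,X_1,\dots$ be the components of $W[X]$, with the root in $X_0$. Let $J'$ be the edges of $J$ that do not touch $X$. Contracting each $X_i$ and each component of $W-J$ outside $X$ leaves a tree. Counting its edges gives
$$c(J)-1=|J'|+\sum_i(b(X_i)-1).$$

Fix $X$. The sum over $J'$ contributes at most $(1+\delta/q)^{r\ell}=1+o(1)$. The sum over the states of the edges touching $X_i$ contributes at most $q^{-e(X_i)}\delta^{b(X_i)-1}$. By Lemma 1(b), this is at most $\omega$ for $i\ge1$, and at most $\omega^r/\delta\le1/L$ for $i=0$.

There are at most $(\ell+1)^r$ choices of $X_0$, and at most $r\ell^2$ possible sets $X_i$ without the root. Hence (3) is at most
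$$(1+o(1))\,(\ell+1)^rL^{-1}(1+\omega)^{r\ell^2}=o(1).\qquad∎$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 achieves weak recovery in expected time $n^{O(1)}\exp(O(n/L^{t-\varepsilon}))$. If $k\to\infty$, the expected fraction of accurate pairs tends to $1$.*

*Proof.* The sample used in Step 2 has clean degree $(1-\zeta)k\ge k^{1-\varepsilon/2}$. It satisfies Assumption 1 with $\varepsilon/4$ and $(1-\varepsilon/2)t$ in place of $\varepsilon$ and $t$, and we use these values to choose the parameters.

**Running time.** The number of guesses is $n^{O(1)}\exp(O(n\log L/N))$. This is within the stated bound and is also $e^{o(n)}$. The measured copies at a vertex can be listed edge by edge. The expected number of partial copies with $i$ edges is at most $d^i\le d^{r\ell}=n^{O(1)}$.

**One candidate is good.** Let $z^*$ be the candidate for the guess in Lemma 3. Rounding to the net costs at most $2\sigma\le R$. On the event $M\ge\mu/2$, there are at least $\mu/2$ consistent copies to choose from. Thus Lemma 3 gives, for $v\notin S$,
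$$\Pr\big(\mathrm{dist}(z^*_v,x_v)\le4R\big)\ge\Pr(M\ge\mu/2)-o(1).$$
By Lemma 2 and the Paley–Zygmund inequality, the right side is at least a constant $c>0$. If $k\to\infty$, Chebyshev's inequality allows $c=1-o(1)$. Since $|S|=o(n)$, convexity gives
$$\mathbb E|\mathrm{Acc}_{8R}(z^*)|\ge(c^2-o(1))\tbinom n2.$$

**The selected candidate is as good.** Apply Hoeffding's inequality and a union bound over the $e^{O(n\log n)}$ elements of $\mathcal N^n$. With high probability,
$$|T\cap\mathrm{Acc}_a(z)|=\zeta|\mathrm{Acc}_a(z)|+o(n^2)$$
for all $z\in\mathcal N^n$ and $a\in\{8R,10R\}$.

Condition on $x$, $T$ and the candidates. The score of $z$ in Step 3 is a sum of independent indicators. Its mean lies between
$$pq|T\cap\mathrm{Acc}_{8R}(z)|\quad\text{and}\quad pq|T\cap\mathrm{Acc}_{10R}(z)|+pn^2U(B_{9R}).$$
The last term is $o(pqn^2)$, by (1) and $qL\ge L^\varepsilon$. We have $pqn^2\ge n$, and there are $e^{o(n)}$ candidates. By Bernstein's inequality, all scores are within $o(pqn^2)$ of their means with high probability. The output $z$ then satisfies
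$$|\mathrm{Acc}_{10R}(z)|\ge|\mathrm{Acc}_{8R}(z^*)|-o(n^2).\qquad∎$$

**The role of $L^\tau$.** If one vertex in $N$ is a seed, the nearest seed is about $\log N/\log k$ clean steps away. A measured path of that length is clean with probability $N^{-1/\tau}$, and a corrupted path agrees with a given vote with probability about $1/L$. Agreement is convincing when the first probability is the larger one, that is, when $N<L^\tau$.

## 4 A MATCHING LOWER BOUND

**Assumption 2.** For a fixed $\varepsilon>0$ and some $t\in[0,1]$, we have $q\le1-\varepsilon$ and $\rho:=dq^{1+t}\le1-\varepsilon$.

Fix $\theta$ with mean zero and variance one. We construct a random variable $Z$ of small second moment such that $\mathbb E[F\theta]=\mathbb E[FZ]$ for all $F$ of degree at most $D$.

Let $Q=(1-p)\delta_*+pU$ and $\psi=L\mathbf 1_{B_\sigma}$. Given $x$, the measurement on $e=uv$ has density $\Lambda_e=1+\Delta_e$ with respect to $Q$, where
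$$\Delta_e(y)=q\big(\psi(x_u^{-1}yx_v)-1\big)\quad(y\in G),\qquad\Delta_e(*)=0 .$$
The function $\Delta_e$ has mean zero in each of $y$, $x_u$ and $x_v$ separately, and $\varepsilon\le\Lambda_e\le L$. For an edge set $\gamma$, write $\Lambda_\gamma$ and $\Delta_\gamma$ for the products over $\gamma$. Integrals are with respect to products of $Q$.

### 4.1 THE COST OF ONE EXTENSION

Given a vertex set $V$ and an edge set $\gamma$, call the endpoints of $\gamma$ outside $V$ *new*. We call $\gamma\neq\emptyset$ an *extension* of $V$ if each new vertex has degree at least two in $\gamma$ and is joined to $V$ by a path in $\gamma$. Its *excess* $j(\gamma)$ is $|\gamma|$ minus the number of new vertices.

New vertices of degree at least three are *branch vertices*. Cutting $\gamma$ at $V$ and at the branch vertices splits it into paths, possibly closed, which we call *segments*. With $v$ branch vertices and $w$ segments, we have $w=v+j$ and $2w\ge3v+1$. Hence
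$$j\ge1,\qquad v<2j,\qquad w<3j.\tag{4}$$
Let $\bar\Delta_\gamma$ and $\bar\Lambda_\gamma$ be the averages of $\Delta_\gamma$ and $\Lambda_\gamma$ over the values of the new vertices.

**Lemma 4.** *For every extension $\gamma$ of $V$ and every value of $x_V$,*
$$\int\frac{\bar\Delta_\gamma^2}{\bar\Lambda_\gamma}\le(32\varepsilon^{-3}L^t)^{j(\gamma)}(\rho/n)^{|\gamma|}.$$

*Proof.* The integrand vanishes unless all edges of $\gamma$ are measured. Consider a segment $P$ of length $i$ from $u$ to $u'$, and let $y_P$ be the product of its measurements. Averaging $\Delta_P$ over its interior vertices gives
$$\kappa_P=q^i\big(\psi^{*i}(x_u^{-1}y_Px_{u'})-1\big),$$
where the convolution power $\psi^{*i}$ is a probability density bounded by $L$. Averaging $\Lambda_P$ gives $1+\kappa_P$, because every nonempty proper subset of $P$ leaves an interior vertex with degree one.

Since $\kappa_P\ge-q$, we have $1+\kappa_P\ge\varepsilon\max\{1,|\kappa_P|\}$. Multiply over the segments and average over the branch vertices. This gives
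$$\bar\Lambda_\gamma\ge\varepsilon^w\max\{1,|\bar\Delta_\gamma|\}\ge\varepsilon^w|\bar\Delta_\gamma|^{1-t}.$$
So the integrand is at most $\varepsilon^{-w}|\bar\Delta_\gamma|^{1+t}$.

We bound $\bar\Delta_\gamma$ in two norms. Integrating each segment over its measurements gives
$$\int|\bar\Delta_\gamma|\le2^w(pq)^{|\gamma|}.$$
Next choose $v$ segments that join the branch vertices to $V$ in a forest. Bound each of the other $j$ factors $|\kappa_P|$ by $Lq^{|P|}$. Then average over the branch vertices from the leaves inward, so that each forest segment contributes at most $2q^{|P|}$. This gives
$$\sup|\bar\Delta_\gamma|\le2^vL^jq^{|\gamma|}.$$
The lemma follows from these two bounds and (4). ∎

### 4.2 AN EXPANSION IN GENERATIONS

A *history* $H$ is a sequence of disjoint edge sets $\gamma_1,\dots,\gamma_h$ with $h\ge1$, together with a splitting $\gamma_i=\gamma_i'\sqcup\gamma_i''$ for each $i\ge2$. Put $V_0=\{1,2\}$, and obtain $V_i$ by adding the endpoints of $\gamma_i$ to $V_{i-1}$. The *generations* are $A_1=V_1$ and $A_i=V_i\setminus V_{i-1}$ for $i\ge2$. We require the following.

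1. Each $\gamma_i$ is an extension of $V_{i-1}$.
2. For $i\ge2$, we have $\emptyset\ne\gamma_i'\subseteq\partial A_{i-1}$ and $\gamma_i''\subseteq\partial A_i$.
3. For $i\ge2$, each vertex of $A_i$ is joined to an endpoint of $\gamma_i'$ by a path of $\gamma_i''$ inside $A_i$, possibly of length zero.

The *support* $\alpha=\bigcup_i\gamma_i$ is an extension of $\{1,2\}$, and $j(\alpha)=\sum_ij(\gamma_i)$.

Let $\Pi_\alpha=\prod_{e\in\alpha}(I-\int\cdot\,dQ(y_e))$ be the operator that centers each coordinate in $\alpha$. Define
$$f_H=(-1)^{\sum_{i\ge2}|\gamma_i'|}\,\theta\prod_{i=1}^h\frac{\Lambda_{\gamma_i}\bar\Delta_{\gamma_i}}{\bar\Lambda_{\gamma_i}},\qquad Z_H=\frac{\Pi_\alpha f_H}{\Lambda_\alpha}(x,Y).$$
Here $\Lambda_{\gamma_i}/\bar\Lambda_{\gamma_i}$ is the posterior density of the new vertices, given the older vertices and the measurements on $\gamma_i$.

**Lemma 5.** *If $F$ has degree at most $D$, then $\mathbb E[F\theta]=\sum_{H:|\alpha|\le D}\mathbb E[FZ_H]$.*

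*Proof.* Define two functions of $y$:
$$\Phi_H=\mathbb E_x\big[(\Pi_\alpha f_H)\Lambda_{\mathcal E\setminus\alpha}\big],\qquad\Psi_H=\mathbb E_x\big[(\Pi_\alpha f_H)\Lambda_{\mathcal E\setminus(\alpha\cup\partial A_h)}\big].$$
We claim that
$$\Psi_H=\Phi_H+\sum_{H^+}\Psi_{H^+},\tag{5}$$
where $H^+$ ranges over the histories that continue $H$ by one step.

Insert $1=\Lambda_e-\Delta_e$ for each $e\in\partial A_h\setminus\alpha$. This gives
$$\Lambda_{\mathcal E\setminus(\alpha\cup\partial A_h)}=\sum_{\gamma'\subseteq\partial A_h\setminus\alpha}(-1)^{|\gamma'|}\Delta_{\gamma'}\Lambda_{\mathcal E\setminus(\alpha\cup\gamma')}.$$
The term $\gamma'=\emptyset$ yields $\Phi_H$.

For $\gamma'\ne\emptyset$, expand $\Lambda_{\mathcal E\setminus(\alpha\cup\gamma')}=\sum_J\Delta_J$. Start from the endpoints of $\gamma'$ outside $V_h$, and let $A$ be the set of vertices reached along $J$ without entering $V_h$. Put $\gamma''=J\cap\partial A$ and $\gamma=\gamma'\cup\gamma''$. Given $A$ and $\gamma''$, the rest of $J$ is an arbitrary set of the remaining pairs that avoid $A$. Summing over it leaves the term
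$$(-1)^{|\gamma'|}\,\mathbb E_x\big[(\Pi_\alpha f_H)\,\Delta_\gamma\,\Lambda_{\mathcal E\setminus(\alpha\cup\gamma\cup\partial A)}\big].$$

The values $x_A$ now occur only in $\Delta_\gamma$. So the term vanishes if a vertex of $A$ has degree one. The other choices of $(\gamma',\gamma'')$ are exactly the continuations $H^+$. For these, $\bar\Delta_\gamma$ is already centered in each coordinate, and hence
$$\mathbb E_{x_A}\Delta_\gamma=\Pi_\gamma\bar\Delta_\gamma=\mathbb E_{x_A}\Pi_\gamma\big(\Lambda_\gamma\bar\Delta_\gamma/\bar\Lambda_\gamma\big).$$
The term therefore equals $\Psi_{H^+}$, which proves (5).

To start the recursion, expand $\Lambda_{\mathcal E}=\sum_J\Delta_J$ in $\mathbb E_x[\theta\Lambda_{\mathcal E}]$. Let $\gamma_1$ be the edges of $J$ in the components of vertices $1$ and $2$, and sum over the rest of $J$. The term $\gamma_1=\emptyset$ vanishes because $\mathbb E\theta=0$. Treating the other terms as above shows that $\mathbb E_x[\theta\Lambda_{\mathcal E}]$ is the sum of $\Psi_H$ over histories of length one. There are finitely many histories, so (5) gives
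$$\mathbb E_x[\theta\Lambda_{\mathcal E}]=\sum_H\Phi_H.$$

Integrate this identity against $F$, and note that $\int F\Phi_H=\mathbb E[FZ_H]$. If $|\alpha|>D$, each summand of $F$ omits a coordinate of $\alpha$. Since $\Phi_H$ is centered in that coordinate, the integral vanishes. ∎

There can be $j^{\Omega(j)}$ ways to build a support by arbitrary successive extensions, and such a factor would spoil the degree bound. Histories are far fewer, because each generation attaches to the preceding one.

**Lemma 6.** *At most $12^{6j(\alpha)}$ histories have support $\alpha$.*

*Proof.* For each edge of $\alpha$, record two symbols. The first is the difference between the generation numbers of its endpoints if this lies in $\{-1,0,1\}$, and a blank otherwise. The second says whether the edge lies in some $\gamma_i'$ and, if so, names an endpoint in $A_{i-1}$. There are $12$ possible records per edge.

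The records determine the history. By conditions 1–3, each vertex is joined to $\{1,2\}$ by a path along which the generation number changes by at most one per edge. So the first symbols determine all generations. An edge of $\gamma_i'$ then reveals $i$ through its named endpoint. Any other edge belongs to the step given by the larger generation number of its endpoints.

Finally, consider an edge whose endpoints lie outside $\{1,2\}$ and both have degree two in $\alpha$. A vertex receives at least two edges in the step that creates it. So both endpoints are created in the same step as the edge, and its record is forced. Every other edge is an end edge of a segment of $\alpha$. By (4), there are at most $6j(\alpha)$ of these. ∎

### 4.3 THE BOUND

**Theorem 2.** *There is a constant $C=C(\varepsilon)$ such that, under Assumption 2 and for $n\ge C$,*
$$\mathrm{Corr}_D^2\le\frac{C\rho L^t}{n}\qquad\text{for all}\qquad D\le\frac{n}{C\rho L^t}.$$

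*Proof.* Let $Z=\sum_{H:|\alpha|\le D}Z_H$. By Lemma 5 and the Cauchy–Schwarz inequality, it suffices to bound $\mathbb EZ^2$ uniformly in $\theta$.

**One history.** For a single edge, write $\|f\|^2=\int f^2/\Lambda_e$. Since $(pq)^2\le pq^{1+t}\le1/n$,
$$\nu:=\|\Delta_e\|^2\le\varepsilon^{-1}\int|\Delta_e|\le\frac{2pq}{\varepsilon}\le\frac2{\varepsilon\sqrt n}.$$
If $a=\int f$, then $f-a=(f-a\Lambda_e)+a\Delta_e$ and $\|f-a\Lambda_e\|^2=\|f\|^2-a^2$. The triangle and Cauchy–Schwarz inequalities give $\|f-a\|^2\le(1+\nu)\|f\|^2$. Applying this in each coordinate yields
$$\mathbb EZ_H^2\le(1+\nu)^{|\alpha|}\,\mathbb E_x\int\theta^2\prod_{i=1}^h\frac{\Lambda_{\gamma_i}\bar\Delta_{\gamma_i}^2}{\bar\Lambda_{\gamma_i}^2}.$$

Average over the new vertices of $\gamma_h$. This turns the last factor into $\bar\Delta_{\gamma_h}^2/\bar\Lambda_{\gamma_h}$, whose integral Lemma 4 bounds uniformly in the older vertices. Repeat for $h-1,\dots,1$. For large $n$ we obtain
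$$\mathbb EZ_H^2\le(32\varepsilon^{-3}L^t)^{j(\alpha)}(\rho'/n)^{|\alpha|},\qquad\rho':=(1+\nu)\rho\le\min\{2\rho,1-\varepsilon/2\}.$$

**Orthogonality.** For each $e\in\alpha$, the variable $Z_H$ has mean zero given $x$ and all measurements other than $Y_e$. It does not depend on measurements outside $\alpha$. So histories with different supports are orthogonal, and Lemma 6 gives
$$\mathbb EZ^2\le\sum_{\alpha:\,|\alpha|\le D}(C_1L^t)^{j(\alpha)}(\rho'/n)^{|\alpha|}.\tag{6}$$

**Counting supports.** Fix the excess $j$ and the number $v<2j$ of branch vertices. The branch vertices can be chosen in at most $n^v/v!$ ways. The support is then an unordered set of $v+j$ distinct segments. A segment has at most $(v+2)^2$ choices of ends. For fixed ends, the sum over its length and interior vertices is at most
$$\sum_{i\ge1}n^{i-1}(\rho'/n)^i\le\frac{4\rho}{\varepsilon n}.$$
Using $u^i/i!\le e^u$ twice and $\rho\le1$, we get
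$$\sum_{\alpha:\,j(\alpha)=j}(\rho'/n)^{|\alpha|}\le\sum_{v<2j}\frac{n^v}{v!\,(v+j)!}\Big(\frac{4\rho(v+2)^2}{\varepsilon n}\Big)^{v+j}\le\Big(\frac{C_2\rho j}{n}\Big)^j.$$

Put $\lambda=C_1C_2\rho L^t/n$. If $\lambda D\le1/2$, then (6) is at most
$$\sum_{j=1}^D(\lambda j)^j\le\lambda\sum_{j\ge1}j2^{1-j}=4\lambda.\qquad∎$$

**Relation to weak recovery.** Let $G$ be finite, and let $F(Y,g)$ be a degree-$D$ score for each candidate ratio $g\in G$. Expanding in an orthonormal basis of functions of $g$ gives
$$\mathbb EF(Y,x_1x_2^{-1})\le\big(L^{-1/2}+\mathrm{Corr}_D\big)\Big(\mathbb E\sum_gF(Y,g)^2\Big)^{1/2}.$$
So a score of bounded norm cannot place constant weight on the true ratio when $L\to\infty$ and $\mathrm{Corr}_D\to0$.

The two theorems combine as follows.

**Corollary 1.** *Suppose that $q\le1-\varepsilon$, $dq\ge1+\varepsilon$, $dq^2\le1-\varepsilon$ and $qL\ge L^\varepsilon$. Let $L=n^{\chi+o(1)}$ with $0<\chi<\infty$, and let $\tau\to\tau_0>0$.*

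1. *If $\chi\tau_0>1$, weak recovery is possible in expected polynomial time.*
2. *If $\chi\tau_0<1$, then for every $\eta>0$, weak recovery is possible in expected time $\exp(n^{1-\chi\tau_0+\eta})$, and $\mathrm{Corr}_D\to0$ for $D\le n^{1-\chi\tau_0-\eta}$.*

*Proof.* Apply Theorem 1 with $t=\tau$ and a small enough constant in place of $\varepsilon$. Apply Theorem 2 with $t=\min\{1,\tau+\eta'\}$ for a small constant $\eta'\in(0,1)$. Then $\rho\le(1-\varepsilon)^{\eta'}$ is bounded away from $1$. ∎

**The role of precision.** For $SO(3)$ we have $L\asymp\sigma^{-3}$. The critical noise level for crossing the spectral threshold is therefore $\sigma=n^{-1/3+o(1)}$. At $\sigma=n^{-a}$ with $a>1/3$, the threshold is $dq^{1+1/(3a)}=1$.

## 5 EXTENSION: EXACT RECOVERY

Now let the clean measurements be exact, as in Li, Shi and Lerman (2024). We may then choose the precision ourselves.

**Theorem 3.** *Let $G$ be a fixed compact connected Lie group of positive dimension, let $\sigma=0$, and fix $\varepsilon\in(0,1/2)$. If*
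$$npq\ge(1+\varepsilon)\log n\qquad\text{and}\qquad npq^{1+\varepsilon}\ge1,$$
*then an algorithm with expected polynomial running time recovers all ratios $x_ux_v^{-1}$ with probability $1-o(1)$. If $npq\le(1-\varepsilon)\log n$, every estimator fails with probability $1-o(1)$.*

*Proof.* Choose a constant $\eta\in(0,1/8)$ with $(1+\varepsilon)(1-4\eta)>1$. Assign each pair independently to a first sample with probability $\eta$, and to a second sample otherwise.

**Approximate recovery.** Choose $\sigma'$ with $L=1/U(B_{\sigma'})\asymp n^{8/\varepsilon}$. Multiply each measurement of the first sample by an independent uniform element of $B_{\sigma'}$. The ball is invariant under conjugation, so the result follows the model of Section 2.

Its clean degree is $\eta k\ge\sqrt k$ for large $n$. It therefore satisfies Assumption 1 with $t=\varepsilon/2$ and with $\varepsilon/9$ in place of $\varepsilon$. Since $L^{t-\varepsilon/9}\ge n$, Theorem 1 runs in expected polynomial time. With high probability, it returns $z$ with all but $o(n^2)$ pairs accurate.

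Some vertex then forms an accurate pair with all but $o(n)$ others, which we call *good*. Any two good vertices form a pair in $\mathrm{Acc}_a(z)$ for a known $a=O(\sigma'\log n)$.

**The second sample.** With high probability, each vertex has at least $(1-2\eta)n$ pairs in the second sample, and so at least $(1-3\eta)n$ that lead to good vertices. Condition on $x$, the split and $z$. Three further events hold with high probability in the second sample.

- No corrupted measurement is within $a$ of $z_uz_v^{-1}$, because $n^2U(B_a)\to0$.
- Every vertex has at least two clean measurements to good vertices. Each vertex fails with probability $o(1/n)$, since the relevant binomial mean is at least $(1+\varepsilon)(1-3\eta)\log n$.
- The clean measurements connect the good vertices. A set of $i\le n/2$ good vertices has no clean edge to the other good vertices with probability at most $\exp(-ik(1-3\eta-i/n))$. Sum this over at most $n^i$ sets for $i\le\eta n$, and over at most $2^n$ sets for larger $i$.

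**Exact recovery.** Keep the second-sample measurements that are within $a$ of $z_uz_v^{-1}$. All of them are clean, and their largest component $K$ contains the good vertices. Products along a spanning tree give $x_ug$ for all $u\in K$, for one common $g\in G$.

For $v\notin K$, each second-sample measurement to a vertex $u\in K$ proposes the value $Y_{vu}x_ug$. At least two proposals equal $x_vg$. Almost surely no other value is repeated, because $U$ has no atoms. We output the repeated value.

**Converse.** If $npq\le(1-\varepsilon)\log n$, the graph of clean measurements has an isolated vertex with high probability. The value of that vertex is uniform even given all measurements, their states and all other values. ∎

**The role of the exponent $1+\varepsilon$.** If $q\ge1/\mathrm{polylog}(n)$ and $\varepsilon$ is small, the first condition implies the second, so the threshold is sharp including its constant. For polynomially small $q$, the degree of the polynomial running time grows as $\varepsilon\to0$. Theorem 2 shows that, at any polynomial precision, low-degree estimators also need an exponent above $1$.

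## 6 CONCLUSIONS

Below the spectral threshold, the cost of synchronization over a large group is governed by $n/L^\tau$. Consistent voting attains this exponent, and estimators of polynomially smaller degree fail. For exact rotation measurements, the same algorithm gives the optimal dependence on the fraction of clean data, up to an arbitrarily small loss in the exponent. We leave open whether this loss can be removed for $SO(3)$ when $q$ is polynomially small and the precision is unlimited.
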